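# The Worst-Case Redundancy of Adaptive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how close smoothing rules can come to the optimal worst-case redundancy when their parameters may be retuned after every symbol. The rules may treat counts below a cutoff $K$ arbitrarily and must be affine in the larger counts. They include additive smoothing, linear interpolation and absolute discounting. For $n$ samples from an alphabet of size $V$, we find the least excess redundancy of such rules, with its leading constant, for small, proportional and large alphabets. The excess vanishes when $V$ is below $\ln n/(\gamma+\ln 2)$ by a constant factor, a threshold that does not depend on $K$. It then rises in steps, and vanishes again only when $V\gg n^{(K+3)/(K+2)}$.

*Key words:* Language modeling, universal compression, smoothing, large alphabets

## 1 Introduction

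A language model has to predict words that it has seen rarely or never, and it does so by smoothing the observed counts. Smoothing methods are usually compared by experiment [2]. Jevtić and Orlitsky [1] compared them by worst-case redundancy instead. Their main result gives the asymptotic redundancy of the rule that adds a fixed constant $\delta$ to every count, over a fixed alphabet.

The rules used in practice differ from this one in three ways. Their vocabulary is not small relative to the sample, their parameters are fitted to the data, and they treat the lowest counts separately. Later work optimized the constant $\delta$ for fixed [3] and for very large [4] alphabets. We know of no earlier result that determines what can be gained by fitting and by discounting.

In this paper we remove all three restrictions. We construct a single adversary that is effective against every way of choosing the parameters, and we give rules that match the resulting lower bounds.

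Section 2 defines the rules. Section 3 reviews redundancy and summarizes the earlier results and the new ones. Section 4 develops a general upper bound and a general lower bound, and Section 5 evaluates them. Section 6 discusses what remains open.

## 2 Smoothing Rules

Let $w=w_1^n$ be a sequence over an alphabet of $V\ge2$ symbols, and let $T_i(t)$ be the number of appearances of symbol $i$ in $w_1^t$. We omit $t$ when it is clear. A *rule* $q$ specifies a distribution $q(\cdot\mid w_1^t)$ for every prefix with $t<n$, and hence a probability $q(w)$. The add-$\delta$ rule is
$$p_\delta(i\mid w_1^t)=\frac{T_i(t)+\delta}{t+V\delta}.$$

Fix an integer $K\ge0$, and let $B_t=\{i:T_i(t)\ge K\}$. A rule has *cutoff* $K$ if for every prefix there are real numbers $a,a'$ such that
$$q(i\mid w_1^t)=aT_i(t)+a'\qquad\text{for all } i\in B_t .$$
These two numbers, and the probabilities of the symbols outside $B_t$, may depend in any way on $n$, $V$ and the prefix. We denote the class of such rules by $\mathcal Q_K$. It is closed under mixtures, since the conditionals of a mixture are convex combinations of those of its components.

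With a uniform backoff distribution and parameters fitted to the past in any manner, the common methods fall into the following classes.

- $\mathcal Q_0$ contains the additive rules and Jelinek-Mercer interpolation [5].
- $\mathcal Q_1$ contains absolute discounting [6], the Witten-Bell rule [7], and the interpolated additive model of [1].
- $\mathcal Q_3$ contains modified Kneser-Ney discounting [2] and the three-constant model of [1].

## 3 Universal Compression

### 3.1 Redundancy

We measure code lengths in nats. The largest probability that an *i.i.d.* source gives to $w$ is $\hat p(w)=\prod_i(T_i/n)^{T_i}$, where $0^0=1$. Let
$$\hat R(q,w)=\ln\frac{\hat p(w)}{q(w)},\qquad \hat R_n(q)=\max_w\hat R(q,w).$$
Shtarkov [8] showed that the minimum of $\hat R_n(q)$ over all rules is $\hat R_n=\ln\sum_w\hat p(w)$. Its growth for large alphabets was found in [9, 10]. We call $\hat R_n(q)-\hat R_n$ the *excess* of $q$, and study
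$$G_K\stackrel{\rm def}{=}\inf_{q\in\mathcal Q_K}\hat R_n(q)-\hat R_n\ \ge 0 .$$

Throughout, $n\to\infty$, the alphabet size $V$ may depend on $n$, and $r=n/V$. The cutoff is fixed, and implied constants may depend on it. We pass to subsequences when convenient.

### 3.2 The Excess of Smoothing Rules

For fixed $V$ and $\delta$, Theorems 1 and 3 of [1] show that the excess of $p_\delta$ diverges when $\delta>1/2$ and tends to an explicit positive constant otherwise. For the add-half rule of Krichevsky and Trofimov [11], the constant is $\frac{V-1}2\ln2$.

Still for fixed $V$, Xie and Barron [12] made the excess vanish by mixing add-half with a component that favors rare symbols. Watanabe and Roos [3] achieved the same with $\delta=\frac12-\frac{\ln2}{2\ln n}$. Jääsaari et al. [4] proved that $\delta=1/3$ is the best constant when $V>\frac52n+\frac4{n-2}+\frac32$, and that its excess vanishes as $V$ grows. Hutter [13] bounded the redundancy of a particular rule with a data-dependent parameter.

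To state our results, let $\gamma$ be Euler's constant and define
$$\alpha=\gamma+\ln2,\qquad x=\frac{\alpha V}{\ln(n/V)},\qquad \varphi(k)=\ln\frac{\sqrt{2\pi}\,k^ke^{-k}}{\Gamma(k+\frac12)}.$$
Theorems 1–3 below show that
$$
G_K=\begin{cases}
\lfloor x\rfloor\,\varphi(K)+o(1), & V=O(\ln n),\ x\to x_0\notin\{1,2,\dots\},\\[2pt]
(1+o(1))\,x\,\varphi(K), & \ln n\ll V\ll n,\\[2pt]
(g_K(\rho)+o(1))\,V, & n/V\to\rho\in(0,\infty),\\[2pt]
(c_K+o(1))\,n^{K+3}/V^{K+2}+o(1), & V\gg n,
\end{cases}
$$
where the positive constants $g_K(\rho)$ and $c_K$ are given in Theorems 2 and 3.

We will repeatedly use
$$u_*(k)=k^k,\qquad v_*(k)=\frac{u_*(k+1)}{u_*(k)}=e\left(k+\tfrac12\right)+O(1/k).\tag{1}$$
The function $v_*$ is strictly concave on $[0,\infty)$, because
$$\frac{v_*''(k)}{v_*(k)}=\ln^2\Big(1+\frac1k\Big)-\frac1{k(k+1)}<0$$
by the inequality between the logarithmic and geometric means. Together with (1), this gives $v_*(k)<e(k+\frac12)$. Hence $\varphi$ is strictly decreasing. By Stirling's formula $\varphi(k)=O(1/k)$, so $\varphi$ is also positive.

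## 4 Bounding the Excess

### 4.1 Weighted Rules

A *weight* is a positive sequence $u$ such that, for some $b,\delta>0$,
$$u(k+1)=b(k+\delta)u(k)\qquad\text{for all }k\ge K.\tag{2}$$
Define
$$A_u(z)=\sum_k\frac{u(k)z^k}{k!},\qquad W(u)=\sum_w\prod_iu(T_i)=n!\,[z^n]A_u(z)^V,$$
and let $Q_u(w)=\prod_iu(T_i)/W(u)$. For example, $u(k)=\Gamma(k+\delta)$ gives $p_\delta$. We use the same notation for $u_*$, which is not a weight. Thus $\hat R_n=\ln(W(u_*)/n^n)$.

The *outline* of a prefix is obtained by replacing $w_{s+1}$ with a marker $\star$ whenever $w_{s+1}\in B_s$. It determines $B_t$, the counts outside $B_t$, and the total count of $B_t$.

**Lemma 1** For $i\notin B_t$, the probability $Q_u(i\mid w_1^t)$ depends only on $i$ and the outline. For $i\in B_t$ it equals $\lambda_t(T_i+\delta)$, where $\lambda_t$ depends only on the outline. In particular, $Q_u\in\mathcal Q_K$.

*Proof:* Summing over all continuations gives
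$$Q_u(w_1^t)=\frac{(n-t)!}{W(u)}\,[z^{n-t}]\prod_iA_u^{(T_i(t))}(z),$$
where the superscript denotes a derivative. For $k\ge K$, Equation (2) gives $A_u^{(k)}(z)=u(k)(1-bz)^{-k-\delta}$. Therefore $Q_u(w_1^t)$ is $\prod_{i\in B_t}u(T_i)$ times a function of the outline. Dividing consecutive probabilities proves the lemma. □

### 4.2 An Adversary

After each prefix we assign a multiplier $\nu_t(i)\ge0$ to every symbol. Symbols outside $B_t$ get multiplier 1. If $B_t$ is nonempty, let $\bar T$ be its average count. Choose $i_-\in B_t$ with the largest count not exceeding $\bar T$, and $i_+\in B_t$ with the smallest count exceeding $\bar T$, breaking ties by index. Their multipliers are determined by
$$\nu_t(i_-)+\nu_t(i_+)=|B_t|,\qquad \nu_t(i_-)T_{i_-}+\nu_t(i_+)T_{i_+}=|B_t|\,\bar T .$$
If all counts in $B_t$ are equal, there is no $i_+$ and we set $\nu_t(i_-)=|B_t|$. The other symbols in $B_t$ get multiplier 0.

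By construction,
$$\sum_i\nu_t(i)F_i=\sum_iF_i\quad\text{whenever $F_i$ is affine in $T_i$ on $B_t$.}\tag{3}$$
No count lies strictly between $T_{i_-}$ and $T_{i_+}$. Comparing a convex function with its secant through these two points therefore gives
$$\sum_i\nu_t(i)F(T_i)\le\sum_iF(T_i)\quad\text{for convex }F.\tag{4}$$

Let $\nu(w)=\prod_{t<n}\nu_t(w_{t+1})$. The next lemma uses the same weak duality by which martingale measures bound hedging prices [14].

**Lemma 2** For every weight $u$, the product $P=\nu Q_u$ is a probability distribution, and the outline has the same law under $P$ and $Q_u$. Every $q\in\mathcal Q_K$ satisfies
$$\hat R_n(q)\ge\ln E_P\,e^{\hat R(Q_u,w)} .$$

*Proof:* By (3), $\sum_i\nu_t(i)q(i\mid w_1^t)=1$ for every $q\in\mathcal Q_K$. Hence $\nu q$ is a probability distribution, and in particular so is $P$. Multiplying $\hat p(w)\le e^{\hat R_n(q)}q(w)$ by $\nu(w)$ and summing gives the inequality.

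The conditionals of $P$ and $Q_u$ agree outside $B_t$, and by Lemma 1 they depend only on the outline. The two outline processes thus have the same transition probabilities. □

When $u\ge u_*$, let $d(k)=\ln(u(k)/u_*(k))\ge0$. Then $\hat R(Q_u,w)=\ln(W(u)/n^n)-\sum_id(T_i)$, and the two lemmas yield
$$\ln\frac{W(u)}{W(u_*)}+\ln E_P\,e^{-\sum_id(T_i)}\ \le\ G_K\ \le\ \ln\frac{W(u)}{W(u_*)}.\tag{5}$$

We also need a fluctuation bound that does not grow with $n$.

**Lemma 3** Fix $\delta>0$. Let $h_s$ be a function of $w_1^{s+1}$ with $0\le h_s\le1/(T_{w_{s+1}}(s)+\delta)$. Under any distribution on sequences,
$$E\max_{t\le n}\Big|\sum_{s<t}\big(h_s-E[h_s\mid w_1^s]\big)\Big|^2=O(V).$$

*Proof:* Each symbol is chosen at most once at each count, so $\sum_sh_s^2\le V\sum_{j\ge0}(j+\delta)^{-2}$. This bounds the variance of the martingale, and Doob's inequality applies. □

## 5 The Least Excess

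### 5.1 Alphabets with $V\ll n$

Assume that $r\to\infty$, and let $L=\ln r$. Call a symbol *rare* if its final count is below $L^2$, and let $S$ be the number of rare symbols.

**Lemma 4** Uniformly for $\frac14\le\delta\le\frac12$, we have $\ln E_{p_\delta}2^S=O(Vr^{-1/8})$.

*Proof:* The number $2^S$ counts the sets $U$ all of whose symbols are rare. Fix $U$ and reveal its counts one at a time. Suppose that those revealed so far are rare. Then $n'\ge n-VL^2\ge n/2$ positions and $V'\le V$ symbols remain.

If $V'=1$, the next symbol is not rare. Otherwise, as $p_\delta$ is a Dirichlet mixture, its count is binomial with parameters $n'$ and $\theta\sim{\rm Beta}(\delta,(V'-1)\delta)$. The density of $\theta$ on $(0,\frac12]$ is $O(V^\delta\theta^{\delta-1})$. Hence $\theta\le1/(V\sqrt r)$ has probability $O(r^{-1/8})$. For larger $\theta$ the binomial mean is at least $\sqrt r/2$, and by Chebyshev's inequality the symbol is rare with probability $O(r^{-1/2})$.

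Summing over $U$ gives $E\,2^S\le(1+O(r^{-1/8}))^V$. □

**Theorem 1** If $n/V\to\infty$, then for every fixed $0<\eta<1$,
$$\lfloor(1-\eta)x\rfloor\,\varphi(K)-o(1)\ \le\ G_K\ \le\ \lfloor(1+\eta)x\rfloor\,\varphi(K)+o(1).$$

*Proof:* Since $\eta$ is arbitrary, we may allow an additional error of $O(V/L^2)=o(x)$.

The probability $p_{1/2}(w)$ is proportional to $\prod_i\Gamma(T_i+\frac12)$. Hence
$$\hat R(p_{1/2},w)=R^0+\sum_i\varphi(T_i),\tag{6}$$
where $R^0$ depends only on $n$ and $V$. The sum lies between $0$ and $S\ln2+O(V/L^2)$. Since $\hat R_n=\ln E_{p_{1/2}}e^{\hat R(p_{1/2},w)}$, Lemma 4 gives
$$\hat R_n=R^0+O(V/L^2).\tag{7}$$

*Upper bound.* Let $\psi=\Gamma'/\Gamma$, and let $\frac14\le\delta\le\frac12$. Using $\psi(T_i+\delta)\le\ln(T_i+1)$ and $\sum_{t<n}(t+V\delta)^{-1}\ge\ln(r/\delta)$, we get
$$\frac{\partial\ln p_\delta(w)}{\partial\delta}=\sum_i\big(\psi(T_i+\delta)-\psi(\delta)\big)-\sum_{t<n}\frac V{t+V\delta}\le\sum_i\ln\frac{T_i+1}r+V\big(\ln\delta-\psi(\delta)\big).$$
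Here $\ln\delta-\psi(\delta)=\alpha+O(\frac12-\delta)$. Apply $\ln y\le y-1$ to each term of the last sum. For a rare symbol this inequality has slack at least
$$L'=\ln\frac r{L^2+1}-1=(1-o(1))L.$$
The sum is therefore at most $V/r-SL'$.

Let $\tilde p_\delta$ be the weighted rule with $u(k)=2\Gamma(k+\delta)$ for $k<K$ and $u(k)=\Gamma(k+\delta)$ otherwise. Relative to $p_\delta$, it saves $\ln2>\varphi(0)$ for each final count below $K$, and it pays at most $\ln E_{p_\delta}2^S$ for normalization. Integrating the derivative and using (6), (7) and Lemma 4, we obtain for $0\le\epsilon\le\frac14$
$$\hat R(\tilde p_{1/2-\epsilon},w)-\hat R_n\le S\varphi(K)+\epsilon(\alpha V-SL')+O(\epsilon^2V+V/L^2).\tag{8}$$

Following the two-component idea of [12], take $\epsilon=L^{-1/2}$ and
$$q=(1-1/L)\,\tilde p_{1/2}+(1/L)\,\tilde p_{1/2-\epsilon}\in\mathcal Q_K .$$
If $S\le(1+\eta)x$, the first component gives the required bound. Otherwise $S\ge1$ and $\alpha V<SL/(1+\eta)$, and the second component gives
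$$\hat R(q,w)-\hat R_n\le\ln L-S\Big(\frac\eta{1+\eta}-o(1)\Big)\sqrt L,$$
which is negative for large $n$.

*Lower bound.* We may assume that $x\ge1$, so $V\to\infty$. Let $P=\nu p_{1/2}$ and $h(k)=\sum_{j<k}1/(j+\frac12)$. By (3), the conditional mean under $P$ of $1/(T_{w_{s+1}}(s)+\frac12)$ is $V/(s+V/2)$. By Lemma 3, with probability tending to one,
$$\sum_ih(T_i(t))\le V\ln(1+2t/V)+o(V)\qquad\text{for all }t\le n.\tag{9}$$

Let $Z$ be the number of symbols whose final count is at most $K$. Let $t$ be the last time at which the chosen symbol $w_{t+1}$ has count exactly $K$. Such a time exists because $r>K$. At that time exactly $V-Z-1$ symbols have counts above $K$.

The chosen symbol must be $i_-$, so no count lies in $(K,\bar T]$. Also $\bar T\ge t/V$. Each of the $V-Z-1$ symbols therefore has count at least $k=\lfloor t/V\rfloor+1$. By (9),
$$Z+1\ge V\,\frac{h(k)-\ln(1+2k)-o(1)}{h(k)},\qquad 1\le k\le r+1 .$$
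The difference $h(k)-\ln(1+2k)$ is positive and increases to $-\psi(\frac12)-\ln2=\alpha$. If $k\le L$, the fraction is $\Omega(1/\ln L)$. If $k>L$, its numerator is $\alpha-o(1)$ and its denominator is at most $L+O(1)$.

In both cases $Z+1\ge(1-o(1))x$, so $Z\ge\lfloor(1-\eta)x\rfloor$ for large $n$. By (6), $\hat R(p_{1/2},w)\ge R^0+Z\varphi(K)$. Lemma 2 and (7) complete the proof. □

In particular, the steps have heights $\varphi(0)\approx0.347$, $\varphi(1)\approx0.0397$ and $\varphi(3)\approx0.0138$. Treating unseen symbols separately divides the least excess by about 8.7, but it does not move the steps.

### 5.2 Alphabets with $V$ Proportional to $n$

Assume that $r\to\rho\in(0,\infty)$. Constants may now depend on $\rho$. For $0<\delta\le\frac12$, let $u_\delta$ be the weight that equals $u_*$ for $k\le K$ and satisfies (2) with the least $b$ for which $u_\delta\ge u_*$. Explicitly,
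$$b=\sup_{y\ge1}b_y,\qquad b_y=\Big(\prod_{k=K}^{K+y-1}\frac{v_*(k)}{k+\delta}\Big)^{1/y}.$$

For $u=u_\delta$ or $u=u_*$, define
$$I_\rho(u)=\min_{z>0}\big(\ln A_u(z)-\rho\ln z\big).$$
Both series diverge at their radius of convergence. The minimum is therefore attained at the unique $z$ for which the distribution
$$\pi(k)=\frac{u(k)z^k}{k!\,A_u(z)}$$
has mean $\rho$. This distribution has full support and exponential tails. Tilted count distributions were used for large alphabets by Yang and Barron [13].

For $u=u_\delta$, draw a count from $\pi$ and retain each of its units independently with probability $s\in(0,1]$. Call the result $T^s$, and let $Y^s=(T^s-K)^+$. Define
$$H(y)=\sum_{j<y}\frac1{K+j+\delta},\qquad \bar H(y)=\frac{H(y)}y,$$
$$m(s)=E[Y^s\mid T^s\ge K],\qquad \chi(s)=\frac{E\,H(Y^s)}{E\,Y^s}.$$
Note that $\bar H$ decreases strictly to zero.

**Lemma 5** The function $m$ is continuous and strictly increasing, with $m(0+)=0$. The function $\chi$ is continuous and nonincreasing. For every integer $1\le k\le1+m(s)$, we have $\chi(s)<\bar H(k)$.

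*Proof:* For $k\ge K$, the probability $\pi(k)$ is proportional to $\Gamma(k+\delta)\zeta^k/k!$, where $\zeta=bz<1$. Summing a binomial series gives, for $y\ge0$,
$$\Pr(T^s=K+y)\ \propto\ \frac{\Gamma(K+y+\delta)}{(K+y)!}\,\xi^y,\qquad \xi=\frac{\zeta s}{1-\zeta+\zeta s}.$$
The parameter $\xi$ increases with $s$, which proves the claims about $m$. The size-biased version of this law also increases stochastically with $s$. As $\chi$ is the mean of $\bar H$ under it, $\chi$ is continuous and nonincreasing.

The ratio of consecutive probabilities is $\xi(K+y+\delta)/(K+y+1)$, which increases with $y$. Hence the law of $Y^s-1$ given $Y^s\ge1$ dominates that of $Y^s$ given $T^s\ge K$, and
$$E[Y^s\mid Y^s\ge1]\ge1+m(s)\ge k .$$
The numbers $\Pr(Y^s>j)/E\,Y^s$, for $j\ge0$, thus form a distribution with infinite support and no mass above $1/k$. The mean of $1/(K+j+\delta)$ under it is $\chi(s)$. This is less than the mean $\bar H(k)$ under the uniform distribution on $\{0,\dots,k-1\}$. □

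Call $y\ge1$ a *contact* if $u_\delta(K+y)=u_*(K+y)$, that is, if $b_y=b$.

**Lemma 6** For some $\delta\in(0,\frac12)$ there are contacts $\kappa\le\kappa'\le\kappa+1$ such that
$$\bar H(\kappa')\le\chi(1)\le\bar H(\kappa)\qquad\text{and}\qquad\kappa>m(1).$$

*Proof:* By (1), $b_y\to e$, and when $\delta<\frac12$ we have $b_y>e$ for large $y$. So contacts exist. Since $b_y$ decreases in $\delta$, they are bounded when $\delta$ ranges over a compact subset of $(0,\frac12)$. The function $\ln b$ is finite and convex for $\delta>0$, being a supremum of convex functions. Hence $b$ and $\chi(1)$ are continuous in $\delta\in(0,\frac12]$.

Let $\kappa$ and $\kappa'$ be the smallest and largest contacts. The strictly concave function $v_*(k)-b(k+\delta)$ is nonnegative at $K+\kappa-1$ and at $K+\kappa'-1$, and nonpositive at $K+\kappa$. This forces $\kappa'\le\kappa+1$.

For small $\delta$ we have $v_*(K)/(K+\delta)>v_*(K+1)/(K+1+\delta)$, because $v_*(k)/k=(1+1/k)^{k+1}$ decreases. Concavity then gives $\kappa=1$, so $\chi(1)\le\bar H(\kappa)$. At $\delta=\frac12$ every $b_y$ is below $e$, while $b\ge e$ for all $\delta$. Hence $\kappa\to\infty$ as $\delta\uparrow\frac12$, and eventually $\chi(1)>\bar H(\kappa)$.

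Take the supremum of those $\delta<\frac12$ for which $\chi(1)\le\bar H(\kappa)$. Limits of contacts are contacts. Approaching the supremum from within this set and from above gives the two bounds on $\chi(1)$. Finally, $\chi(1)\ge\bar H(\kappa')$ and Lemma 5 imply $\kappa'>1+m(1)$, so $\kappa>m(1)$. □

**Theorem 2** If $n/V\to\rho\in(0,\infty)$, then $G_K=(g_K(\rho)+o(1))V$, where
$$g_K(\rho)=\min_{0<\delta<1/2}I_\rho(u_\delta)-I_\rho(u_*)>0 .$$

*Proof:* The sum of $V$ independent counts with law $\pi$ equals $n$ with probability $e^{-o(V)}$. This follows from the local limit theorem, after changing $z$ by $o(1)$ to make the mean $n/V$. Therefore
$$\ln\frac{W(u_\delta)}{W(u_*)}=V\big(I_\rho(u_\delta)-I_\rho(u_*)\big)+o(V).$$
The difference on the right is positive, because $u_\delta\ge u_*$ and $u_\delta\ne u_*$.

By (5), every $\delta$ gives an upper bound. Fix the $\delta$ of Lemma 6, and let $Q=Q_{u_\delta}$ and $P=\nu Q$. It suffices to show that $\sum_id(T_i)=o(V)$ with $P$-probability tending to one. This will also show that this $\delta$ attains the minimum.

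*Three sums.* Let $Y_i=(T_i-K)^+$. We claim that with $P$-probability tending to one, uniformly in $t=sn$,
$$
\begin{aligned}
|B_t|&=V\Pr(T^s\ge K)+o(V),\\
\sum_iY_i(t)&=V\,E\,Y^s+o(V),\\
\sum_iH(Y_i(t))&=V\,E\,H(Y^s)+o(V).
\end{aligned}\tag{10}
$$

First consider $Q$. It is obtained by drawing independent counts from $\pi$, giving the occurrences independent uniform times in $[0,1]$, conditioning on a total of $n$, and reading the occurrences in order. Before conditioning, the three quantities at time $s$ and the number of occurrences up to time $s$ are sums of $V$ independent terms with exponential tails. Deviations of order $V$ have exponentially small probability, and this survives the conditioning. Monotonicity in $s$ makes the estimates uniform. So (10) holds under $Q$.

The first two quantities are functions of the outline, so Lemma 2 transfers their estimates to $P$. By Lemma 1 and (3), the increment of the third has conditional mean $\lambda_t|B_t|$ under both $P$ and $Q$. By Lemma 3, under both laws the third quantity stays within $o(V)$ of the same function of the outline. Its estimate transfers too.

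From now on we consider sequences of positive $P$-probability that satisfy (10). Call time $t$ *regular* if $B_t\neq\emptyset$ and $\lfloor\bar T-K\rfloor=\lfloor m(t/n)\rfloor$. By (10) and Lemma 5, all but $o(n)$ times are regular. Let
$$N_t=|\{i:1\le Y_i(t)\le m(t/n)\}| .$$

*A comparison.* For a fixed integer $k\ge1$, consider $H(y)-y\bar H(k)$. It vanishes at $0$ and $k$ and is positive between them. For $y>k$ it is at most $-c(y-k)$, with $c>0$. Let $D_t^+$ and $D_t^-$ be the sums of its positive and negative parts over $y=Y_i(t)$. By (10),
$$D_t^+-D_t^-=V\,(E\,Y^s)\big(\chi(s)-\bar H(k)\big)+o(V),\qquad s=t/n.\tag{11}$$
We show that if $k\ge m(s)$ and $\max_{t'<t}N_{t'}=o(V)$, then
$$D_t^\pm\le V\,(E\,Y^s)\big(\chi(s)-\bar H(k)\big)^\pm+o(V).\tag{12}$$

Let $\tau<t$ be the last regular time at which the chosen symbol has $Y_i\ge k$. If there is none, let $\tau=0$. Only choices with $Y_i\ge k$ change $D^-$, each by $O(1)$, so $D_t^-=D_\tau^-+o(V)$.

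If such a choice is made at $\tau$, then $\bar T-K<k$ at that time, so the chosen symbol is $i_+$. Every symbol with $1\le Y_i<k$ is then counted in $N_\tau$. In either case $D_\tau^+=o(V)$.

Now (11) at time $\tau$, with the monotonicity of $E\,Y^s$ and $\chi(s)$, gives (12) for $D_t^-$. Equation (11) at time $t$ then gives it for $D_t^+$.

*Induction.* We next show that $\max_tN_t=o(V)$. We have $N_t=0$ while $m(t/n)<1$. Let $t$ be the first time at which $m(t/n)\ge j$, for an integer $1\le j\le m(1)$, and suppose that the bound holds before $t$.

Apply (12) with $k=j+1$. Lemma 5 gives $D_t^+=o(V)$, and hence $N_t=o(V)$. Until $m$ reaches $j+1$, the number $N$ increases only when a symbol of count $K$ is chosen. That symbol is $i_-$, so at a regular time this requires $N=0$. The irregular times add $o(V)$ in total. The bound therefore holds until $m$ reaches $j+1$, and there are finitely many values of $j$.

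*Conclusion.* By Lemma 6 we may apply (12) at $t=n$ with $k=\kappa$ and with $k=\kappa'$. These give, respectively,
$$|\{i:1\le Y_i<\kappa\}|=o(V),\qquad\sum_i(Y_i-\kappa')^+=o(V).$$
The function $d$ has bounded increments, and it vanishes on $0,\dots,K$ and at $K+\kappa$ and $K+\kappa'$. Hence $\sum_id(T_i)=o(V)$. □

### 5.3 Alphabets with $V\gg n$

Assume that $r\to0$. Let $v(k)=v_*(k)$ for $k\le K+1$, and continue $v$ along the line through its values at $K$ and $K+1$. Concavity of $v_*$, with $v_*(0)=1$ and $v_*(1)=4$, shows that this line has positive slope and intercept, and that
$$k+1\le v_*(k)\le v(k)\le3k+1 .\tag{13}$$
Thus $u(k)=\prod_{j<k}v(j)$ is a weight. It equals $u_*$ for $k\le K+2$, and
$$0\le d(k)\le(k-K-2)^+\ln3.\tag{14}$$

**Lemma 7** If $r\le1/6$, then for every prefix and every symbol $i$,
$$\frac{T_i(t)+1}{2V}\le Q_u(i\mid w_1^t)\le\frac{6(T_i(t)+1)}V .$$

*Proof:* Let $Q^\ell$ be the rule with weight $u$ on sequences of length $\ell$, and let $E^\ell$ be its expectation given $w_1^t$. For $t<\ell\le n$, exchangeability lets us replace position $t+1$ by position $\ell$. This gives
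$$Q^\ell(i\mid w_1^t)=\frac{E^{\ell-1}\,v(T_i(\ell-1))}{E^{\ell-1}\sum_jv(T_j(\ell-1))}.$$
By (13), the denominator lies between $V$ and $2V$. The numerator lies between $T_i(t)+1$ and $1+3T_i(t)+3nQ^{\ell-1}(i\mid w_1^t)$, where the last term is absent if $\ell=t+1$. Induction on $\ell$ proves the lemma. □

**Theorem 3** If $n/V\to0$, then
$$G_K=(c_K+o(1))\frac{n^{K+3}}{V^{K+2}}+o(1),$$
where
$$c_K=\frac{(K+2)^{K+2}}{(K+3)!}\big(2v_*(K+1)-v_*(K)-v_*(K+2)\big)>0 .$$

*Proof:* Let $\Lambda=nr^{K+2}$. We evaluate both sides of (5).

*Upper bound.* For $0\le\theta\le1$, let $A=(1-\theta)A_{u_*}+\theta A_u=\sum_k a_kz^k$. Then $a_0=a_1=1$ and $a_k\le3^k$. The coefficients $f_\ell=[z^\ell]A^{V-1}$ satisfy the standard recurrence for powers of a series [15, Section 4.7],
$$\ell f_\ell=\sum_{k=1}^\ell(Vk-\ell)\,a_kf_{\ell-k}.$$
For $1\le\ell\le n$ all terms are nonnegative, and the first gives $f_{\ell-1}/f_\ell\le\ell/(V-\ell)\le2r$. Substituting this bound into the other terms gives $\ell f_\ell=(1+O(r))Vf_{\ell-1}$.

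Hence $f_{n-k}/f_n\le(2r)^k$ for all $k\le n$, and $f_{n-k}/f_n\sim r^k$ for fixed $k$, uniformly in $\theta$. The first nonzero term of $A_u-A_{u_*}$ is $c_Kz^{K+3}$. Therefore
$$\frac{\partial}{\partial\theta}\ln[z^n]A^V=V\,\frac{\sum_k\frac{u(k)-u_*(k)}{k!}f_{n-k}}{\sum_ka_kf_{n-k}}=(c_K+o(1))\Lambda .$$
Integrating over $\theta$ gives $\ln(W(u)/W(u_*))=(c_K+o(1))\Lambda$.

*Lower bound.* We may assume that $\Lambda$ is bounded away from zero, so $nr^K\to\infty$. Let $P=\nu Q_u$ and $X_j(t)=\sum_i(T_i(t)-j)^+$. Then $X_0(t)=t$, and $X_j$ increases by one exactly when the chosen symbol has count at least $j$.

For $1\le j\le K+2$, Lemma 7 shows that the conditional probability of an increase is within constant factors of
$$\frac1V\sum_i\nu_t(i)\,(T_i-j+1)^+ .$$
By (4) this is at most $X_{j-1}(t)/V$, and by (3) equality holds when $j\le K+1$. Induction on $j$ gives
$$E_PX_j(t)=O\big(t(t/V)^j\big),\qquad j\le K+2.\tag{15}$$

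For each fixed $\eta\in(0,1)$ and $j\le K$, there is also $c>0$ such that $X_j(\lceil\eta n\rceil)\ge cnr^j$ with probability tending to one. This is clear for $j=0$. Given the bound for $X_{j-1}$ at time $\lceil\eta n/2\rceil$, the increase of $X_j$ from then until $\lceil\eta n\rceil$ dominates a binomial variable. Its mean is of order $nr^j\to\infty$, which proves the bound for $X_j$.

Combine this with (15), Markov's inequality and the monotonicity of $X_j$ in $t$. With probability tending to one,
$$X_j(t)>2X_{j+1}(t)\qquad\text{for all }t\ge\eta n\text{ and }0\le j\le K .$$
Exactly $X_K-X_{K+1}$ symbols have count at least $K+1$, and at most $X_{K+1}$ have a larger count. So some symbol has count exactly $K+1$. Moreover $X_K<|B_t|$, since $|B_t|$ equals $X_{K-1}-X_K$ if $K\ge1$ and $V$ if $K=0$. Thus $\bar T<K+1$ and $i_+$ has count $K+1$. Consequently $X_{K+2}$ does not increase after time $\lceil\eta n\rceil$.

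By (15) and Markov's inequality, $X_{K+2}(\lceil\eta n\rceil)\le\eta\Lambda$ with probability $1-O(\eta^2)$. By (14),
$$\ln E_P\,e^{-\sum_id(T_i)}\ge-\eta\Lambda\ln3+\ln\big(1-O(\eta^2)-o(1)\big).$$
Since $\eta$ can be arbitrarily small, (5) proves the theorem. □

For example, $c_0=1/6$ and $c_1=1/48$.

### 5.4 Consequences

Every sequence of alphabet sizes has a subsequence covered by one of the three theorems. This gives the two thresholds.

**Corollary 1** The least excess $G_K$ tends to zero if
$$\limsup\frac V{\ln n}<\frac1{\gamma+\ln2}\qquad\text{or}\qquad V\gg n^{\frac{K+3}{K+2}} .$$
It is eventually bounded away from zero if $\liminf V/\ln n>1/(\gamma+\ln2)$ and $V=O(n^{(K+3)/(K+2)})$.

Well above the first threshold, fitting an additive constant to the data gains nothing to first order.

**Corollary 2** If $V\gg\ln n$, some constant $\delta=\delta(n,V)$ gives $p_\delta$ an excess of $(1+o(1))G_0+o(1)$.

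*Proof:* When $K=0$, every weighted rule is an add-$\delta$ rule. This settles the cases of Theorems 2 and 3. In the case of Theorem 1, take $\epsilon=\varphi(0)/L'$ in (8). □

## 6 Discussion

We extended the worst-case analysis of smoothing from a fixed constant and a fixed alphabet to rules that retune their parameters and treat low counts separately, over alphabets of any size. The proof of Theorem 1 shows why these freedoms are of limited use. An adversary can hold about $\alpha V/\ln(n/V)$ symbols at low counts, while drawing the others so that no affine rule profits from the imbalance. A higher cutoff lowers the cost of each such symbol but not their number.

Several questions remain open. When $x$ tends to a positive integer, Theorem 1 only places $G_K$ between two adjacent steps. We have not treated cutoffs that grow with $n$. The lower bounds hold whether or not $n$ is known, but the matching rules use it. Finally, the results concern a single context. They allow strict backoff to any distribution when $K\ge1$, but they do not cover interpolation with a nonuniform backoff distribution.
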